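# Optimal control of Allen-Cahn variational inequalities through topological changes: the sharp interface limit of the adjoint state

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adjoint state of the Allen-Cahn MPEC, obtained by penalization, as the interface thickness tends to zero. We work on a flat torus of dimension $d\ge2$, with well-prepared initial data, continuous targets and a fixed smooth control. The limiting forced mean curvature flow may change its topology, provided that each singularity is a pinching point of cylindrical type or a transversal collision of two sheets. Under this assumption the sharp interface cost is differentiable, and the adjoint states converge to its gradient. The limit solves the adjoint Jacobi equation with a Dirac source at each collision. For merging curves in the plane and suitable targets, this source is shown to be positive. We deduce optimality conditions when the control cost is a Hilbert norm on a space of smooth functions.

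**Key words.** Allen-Cahn variational inequality, MPECs, adjoint state, mean curvature flow, topological changes, optimality conditions.

**AMS subject classification.** 35B25, 35K86, 49K20, 49Q10, 53E10

## 1 Introduction

The model problem behind [15] is to steer an interface with normal velocity $V$ and mean curvature $H$ through the law
$$V=-H+\kappa u,\qquad \kappa:=4/\pi, \tag{1.1}$$
where $u$ is the control and $\kappa$ is a normalization. Since interfaces merge and pinch off, (1.1) is replaced there by the Allen-Cahn variational inequality
$$\varepsilon\partial_ty-\varepsilon\Delta y-\tfrac1\varepsilon y+\partial I_{[-1,1]}(y)\ni u. \tag{1.2}$$
An adjoint state for (1.2) is then constructed by penalization, with $\varepsilon$ fixed.

For the state, this replacement is justified past singularities [6, 13, 20]. Optimality conditions and descent methods, however, rest on the adjoint state. At a topological change the linearization of the Allen-Cahn equation loses its uniform spectral bound [4], and the linearization of (1.1) has unbounded coefficients. It is not clear whether the adjoint states converge, or what their limit should solve.

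We answer both questions for a fixed smooth control whose flow is *transversal* in the sense of Definition 1. This class allows pinching points and collisions. It contains all unforced flows with only cylindrical singularities and a regular final time, in particular those of generic surfaces in three dimensions. It also contains the merging of two balls under a constant force. For such controls we prove the following.

* The linearized states of (1.2) converge to a uniquely determined Jacobi field, which is the derivative of the flow (1.1) with respect to $u$ (Theorems 2 and 3).
* The adjoint states converge to the gradient of the sharp interface cost. The limit has a Dirac source at each collision, fixed by two jump conditions (Theorem 4).
* When two plane curves merge, advancing the collision by a time $\tau$ creates the area $2\pi\tau$ to first order. The Dirac source is then positive for suitable targets (Proposition 1), so restarting the smooth adjoint equation at the collision gives a wrong gradient.

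For fixed $\varepsilon$, stationarity conditions for parabolic obstacle problems are sharpened in [10]. The passage $\varepsilon\searrow0$ in the associated action functional is studied in [19], and the sharp interface Euler-Lagrange equation is derived for smooth evolutions in [18]. The closest work on the geometric side is that of Colding and Minicozzi [12]. They study the regularity of the unforced level set function in $\mathbb R^3$ through barriers for the Jacobi equation, which are multiples of $|H|$ near generic singularities. We know of no earlier convergence result for linearized or adjoint states across a singularity.

Several tools are borrowed. Time shifts near mean convex singularities appear in [17], and the barrier in Lemma 2 is of the type used in [20]. Lemma 3 adapts the sliding method of [5]. Lemma 5 is Caffarelli's monotonicity argument, see [21]. Lemma 7 uses a perturbed test function [14], and Lemma 8 uses Simon's scaling method [22]. Step 3 in the proof of Theorem 1 is modelled on White's one-sided minimization [23].

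**Notations and general assumptions.** Let $\Omega$ be a flat torus of dimension $d\ge2$ and $\Omega_T:=[0,T]\times\Omega$. We write $Y=(t,x)$ and $D=(\partial_t,\nabla)$, and $|Y-Y'|$ is the parabolic distance. The backward cylinder $(t-r^2,t]\times B_r(x)$, intersected with $\{t\ge0\}$, is denoted by $Q_r(Y)$. We put $\theta(s):=\sin s$ for $|s|\le\pi/2$ and $\theta(s):=\operatorname{sign}s$ otherwise. Throughout we assume:

**(H)** The control $u$ is smooth on $\Omega_T$, and the targets $y_d,y_T$ are continuous. The set $E_0\subset\Omega$ is open and smooth, with signed distance $\varrho_0$, positive in $E_0$. The initial state is $y(0)=\theta(\varrho_0/\varepsilon)$.

### 1.1 The Allen-Cahn MPEC and its adjoint state

The tracking cost is
$$J(y):=\frac{\nu_T}2\int_\Omega(y(T)-y_T)^2+\frac{\nu_d}2\int_{\Omega_T}(y-y_d)^2,\qquad \nu_T,\nu_d>0 .$$
The penalty term $b_\sigma$ of [15] is odd and $C^1$. It vanishes on $[-1,1]$, equals $(r-1)^2/(2\sigma^2)$ on $[1,1+\sigma]$, and is affine beyond. The penalized state, linearized state and adjoint state solve
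$$\begin{aligned}
\varepsilon\partial_ty_\sigma-\varepsilon\Delta y_\sigma+\tfrac1\varepsilon(b_\sigma(y_\sigma)-y_\sigma)&=u,&y_\sigma(0)&=y(0),\\
\varepsilon\partial_tz_\sigma-\varepsilon\Delta z_\sigma+\tfrac1\varepsilon(b_\sigma'(y_\sigma)-1)z_\sigma&=h,&z_\sigma(0)&=0,\\
-\varepsilon\partial_tp_\sigma-\varepsilon\Delta p_\sigma+\tfrac1\varepsilon(b_\sigma'(y_\sigma)-1)p_\sigma&=\nu_d(y_\sigma-y_d),\quad&\varepsilon p_\sigma(T)&=\nu_T(y_\sigma(T)-y_T).
\end{aligned}$$
Hence
$$\int_{\Omega_T}p_\sigma h=\nu_d\int_{\Omega_T}(y_\sigma-y_d)z_\sigma+\nu_T\int_\Omega(y_\sigma(T)-y_T)z_\sigma(T). \tag{1.3}$$
For fixed $\varepsilon$ the family $p_\sigma$ is bounded in $L^2(\Omega_T)$, see [15, Lemma 6]. We call any weak cluster point $p_\varepsilon$ as $\sigma\searrow0$ an *adjoint state*.

Section 2 describes the admissible flows and their Jacobi fields. Section 3 concerns the state and Section 4 its linearization. The adjoint states and the optimality conditions are treated in Section 5.

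## 2 The sharp interface problem

### 2.1 Transversal flows

For a relatively open set $E\subset\Omega_T$, let $\chi:=1$ on $E$ and $\chi:=-1$ elsewhere. Let $\mathcal M:=\partial E$, with time slices $\Gamma(t)$. Where $\mathcal M$ is smooth, let $\varrho$ be the signed distance, positive in $E(t)$, and put
$$N:=\nabla\varrho,\quad V:=\partial_t\varrho,\quad H:=-\Delta\varrho,\quad \mathbf n:=(V,N),\quad d\mu:=d\mathcal H^{d-1}dt .$$
The second fundamental form is $A$. For level set flows and their comparison principles we refer to [16].

**Definition 1.** The flow of $u$ is *transversal* if there is such a set $E$, with $E(0)=E_0$ and $\partial\overline E=\mathcal M$, that has the following properties.

1. The functions $1_E$ and $1_{\overline E}$ are a viscosity supersolution and a viscosity subsolution of the level set formulation of (1.1).
2. There is a compact set $\Sigma\subset\mathcal M\cap\{0<t<T\}$ with $\mathcal H^d(\Sigma)=0$ such that $\mathcal M_{\rm reg}:=\mathcal M\setminus\Sigma$ is a smooth solution of (1.1).
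3. Each point of $\Sigma$ is of one of two types.
   * At a *pinching point*, $V\to+\infty$ or $V\to-\infty$. Along any sequence of regular points converging to it, the parabolic rescalings by $|V|$ subconverge smoothly for $t\le0$. The limit is a properly embedded ancient mean curvature flow with bounded curvature and $H\neq0$.
   * A *collision* $(t_j,x_j)$ is isolated in $\Sigma$. Near it, $\mathcal M\cap\{t\le t_j\}$ consists of two sheets $\Gamma^1,\Gamma^2$, smooth up to $t_j$, which meet only at $(t_j,x_j)$. Their values $\mathbf n_i=(V_i,N_i)$ at this point satisfy $N_2=-N_1$. For some $X_j=\pm(1,b)$ with $b\parallel N_1$, we have $X_j\cdot\mathbf n\ge c>0$ at all nearby regular points.

**Remark 1.** (a) Let $u=0$, let $T$ be a regular time, and suppose that all singularities are spherical or cylindrical of multiplicity one. Such a flow does not fatten, has mean convex canonical neighbourhoods modelled on ancient flows of bounded curvature, and has a singular set of dimension at most $d-2$. See [2, Theorems 1.3, 1.11, 1.15 and Corollary 1.16], [8] and [11]. It is therefore transversal. By [1, 7] this applies to generic surfaces in $\mathbb R^3$.

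(b) Let $E_0$ consist of two balls of radius $R$ with disjoint closures in a large torus, and let $u$ be a constant with $\kappa u>(d-1)/R$. The balls grow and touch at a time $t_1$. Comparing the flow with its translates gives $\overline E(t)+B_{cs}\subset E(t+s)$, so there is no fattening and $V\ge c$. Now apply Aleksandrov reflection [9] in the hyperplanes that miss the segment between the centres. It shows that, off this segment, $\Gamma(t)$ is locally a graph with a locally uniform Lipschitz constant, and hence is smooth. The segment lies in $E(t)$ for $t>t_1$. So the point of contact is the only singular point, and it is a collision with $b=0$.

From now on the flow of $u$ is transversal. The set $\Sigma$ splits into finitely many compact pieces $\Sigma_j$. These are the collisions and the two sets on which $V\to\pm\infty$; for the latter we put $X_j:=(\pm1,0)$. Gluing the vectors $X_j$ to $(0,N)$ gives a smooth field $X$ on $\Omega_T$ that equals $X_j$ near $\Sigma_j$, has no time component near $t=0$ and $t=T$, and satisfies
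$$X\cdot\mathbf n\ge c\,(1+|V|)\quad\text{on }\mathcal M_{\rm reg}. \tag{2.1}$$
Almost every line in a given direction misses $\Sigma$. Hence, near $\Sigma_j$, the function $\chi$ is nondecreasing in an open cone of directions around $X_j$, and
$$X_j\cdot D\chi=2(X_j\cdot\mathbf n)\,\mu \tag{2.2}$$
is a finite measure without mass on $\Sigma$. In particular $1+|V|\in L^1(\mu)$.

### 2.2 Jacobi fields

The linearization of $V+H-\kappa u$ under an outward normal displacement $f$ is
$$\mathcal Jf:=\partial_t^\perp f-\Delta_\Gamma f-|A|^2f+\kappa(N\cdot\nabla u)f .$$
Translating the flow shows that
$$\mathcal J(\bar X\cdot\mathbf n)=\kappa\,\bar X\cdot Du\quad\text{for constant }\bar X\in\mathbb R^{1+d}. \tag{2.3}$$

**Definition 2.** A *Jacobi field with source* $h$ is a solution of $\mathcal Jf=\kappa h$ on $\mathcal M_{\rm reg}$ with $f(0)=0$ and $|f|\le C(1+|V|)$, such that at each collision
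$$f=X_f\cdot\mathbf n+o(1+|V|)\quad\text{for some }X_f\in\operatorname{span}\{(1,0),(0,N_1)\}. \tag{2.4}$$

A bounded solution with bounded source is Hölder continuous on each sheet up to $t_j$. Its values $f_1,f_2$ at the collision determine $X_f$ through $X_f\cdot\mathbf n_i=f_i$. The time component of $X_f$ is
$$\tau=\frac{f_1+f_2}{V_1+V_2},$$
the amount by which the collision is advanced. Nothing is prescribed at pinching points, and the next lemma shows that nothing is needed.

**Lemma 1.** Let $g\le C(1+|V|)$ be an upper semicontinuous viscosity solution of $\mathcal Jg\le0$ on $\mathcal M_{\rm reg}\cap\{t\le t'\}$, with $g(0)\le0$. Assume that $\limsup g/(1+|V|)\le0$ at every collision with $t_j\le t'$. Then $g\le0$. In particular, there is at most one Jacobi field with a given source.

**Proof.** Choose a smooth weight $\omega>0$ on $\mathcal M_{\rm reg}$ that equals $V^2$ near the pinching points and $X_j\cdot\mathbf n$ near the collisions. Suppose that $g>0$ somewhere. For each $K$, the function $e^{-Kt}g/\omega$ attains a positive maximum at a regular point $Y_K$ of positive time, and there $\mathcal J\omega\le-K\omega$.

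By (2.3), $\mathcal J\omega/\omega$ is bounded outside any neighbourhood of the pinching points. So a subsequence of $Y_K$ converges to a pinching point as $K\to\infty$. Rescale at $Y_K$ and take the upper relaxed limit $\bar g$ of $g^+/g(Y_K)$. On the ancient limit flow, oriented so that $H>0$, we obtain
$$(\partial_t^\perp-\Delta_\Gamma-|A|^2)\bar g\le0,\qquad \bar g\le H^2\le CH,\qquad \bar g(0,0)=H(0,0)=1 .$$

Put $\mathcal Pw:=H^{-1}(\partial_t^\perp-\Delta_\Gamma-|A|^2)(Hw)$. The components of $N/H$ solve $\mathcal Pw=0$, so
$$\mathcal P(H^{-2})=-2|\nabla(N/H)|^2\le-2|A|^2/H^2\le-2/(d-1).$$
Let $\gamma:=2/(5(d-1))$. On $\{H\ge\frac12,\ -\ell\le t\le0\}$ the function
$$H\Big(\tfrac12+C(5-H^{-2})e^{-\gamma(t+\ell)}\Big)$$
is then a supersolution, and it dominates $\bar g$ on the parabolic boundary. The maximum principle applies because $\bar g$ and $|A|$ are bounded; to localize, add a small multiple of $e^{C't}(1+|x|^2)$. It gives $1\le\frac12+4Ce^{-\gamma\ell}$, which is false for large $\ell$.

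For uniqueness, let $g$ be the difference of two Jacobi fields. If $g=0$ before a collision, then $X_g=0$ there. So we can proceed by induction over the collision times. $\square$

## 3 Allen-Cahn variational inequality

We call $\{|y|<1\}$ the *band*. In it $y$ is smooth, and
$$Ly=u/\varepsilon,\qquad L:=\partial_t-\Delta-\varepsilon^{-2}.$$
Standard estimates for the obstacle problem at scale $\varepsilon$ give local $W^{2,1}_p$ bounds and
$$\varepsilon|\nabla y|+\varepsilon^2|\partial_ty|\le C_0. \tag{3.1}$$

Our barriers use the solution of
$$B''-\alpha B'+B+\beta=0,\qquad B(0)=-1,\quad B'(0)=0, \tag{3.2}$$
for small $\alpha,\beta$. With $\omega:=(1-\alpha^2/4)^{1/2}$, it increases on $(0,\pi/\omega)$ to the value $-\beta+(1-\beta)e^{\alpha\pi/(2\omega)}$. When this value exceeds $1$, we write $B_{\alpha,\beta}$ for the function that equals $-1$ for $s\le0$, follows $B$ until it reaches $1$, and then stays at $1$.

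For $K$ large and $|\delta|$ small, let
$$E^\delta:=\{Y:\ Y+\delta e^{Kt}X(Y)\in E\}.$$

**Lemma 2.** For small $\delta>0$, the set $E^\delta$ is a supersolution of $V=-H+\kappa u+\delta$. If $\delta\ge C\varepsilon$, the state for any control $u'$ with $|u'-u|\le\delta/16$ equals $-1$ outside $E^\delta$. Symmetric statements hold for $E^{-\delta}$. In particular, on compact sets that miss $\Sigma$, the band of $u$ lies within distance $O(\varepsilon)$ of $\mathcal M$.

**Proof.** Away from $\Sigma$, the boundary of $E^\delta$ is a smooth normal graph, and on it
$$V+H-\kappa u=\delta\,\mathcal J(e^{Kt}X\cdot\mathbf n)+O(\delta^2)\ge\delta e^{Kt}(cK-C)+O(\delta^2).$$
Near $\Sigma_j$, a test function $\varphi$ for $1_{E^\delta}$ corresponds to a test function $\tilde\varphi$ for $1_E$. They have the same spatial derivatives, and
$$\partial_t\varphi=\partial_t\tilde\varphi+\delta Ke^{Kt}X_j\cdot D\tilde\varphi .$$
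Monotonicity in a cone gives $X_j\cdot D\tilde\varphi\ge c|\nabla\tilde\varphi|$, while the shift changes $u$ by at most $C\delta e^{Kt}$. The first claim follows for large $K$.

By [3], the distance $\rho(t,x):=\operatorname{dist}(x,\Omega\setminus E^\delta(t))$ satisfies $\partial_t\rho-\Delta\rho\ge\kappa u+\delta-C\rho$ in $\{\rho>0\}$, in the viscosity sense. Take $\alpha=\varepsilon(\kappa u+\delta/2)$ and $\beta=\varepsilon(u+\delta/8)$. The maximum of $B$ is then $1+\varepsilon\delta(\pi-1)/4+O(\varepsilon^2)>1$. Where $|\bar y|<1$, the function $\bar y:=B_{\alpha,\beta}(\rho/\varepsilon-1)$ satisfies
$$\varepsilon^2L\bar y\ge\alpha B'-B''-B-C\varepsilon^2=\beta-C\varepsilon^2\ge\varepsilon u' .$$
It joins the constant supersolution $-1$ in a $C^{1,1}$ way and is truncated at $1$. So it is a supersolution of (1.2), as in [20]. Since $\bar y(0)\ge y(0)$, comparison proves the second claim. $\square$

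Blow-ups of $y$ at scale $\varepsilon$ at regular points therefore solve, for some $M$,
$$\partial_ty-\Delta y-y+\partial I_{[-1,1]}(y)\ni0\ \text{ for }t\le0,\qquad y=\pm1\ \text{ for }\pm x_d\ge M. \tag{3.3}$$
Distinct layers do not interact in the obstacle model, so (3.3) has solutions with several layers. The next lemma says that this is the only obstruction to a Liouville theorem. We write $x=(x',x_d)$.

**Lemma 3.** Let $y$ solve (3.3). Then either $y=\theta(x_d-a)$ for a constant $a$, or some limit $\bar y$ of translates of $y$ in $(t,x')$ is *multilayered*. This means that there are $\lambda>0$ and intervals $I(x')$ such that $\bar y(0,x',\cdot)$ increases from $-1$ to $1$ on $I(x')$ and on $I(x')+\lambda$, and that the level sets in both layers are continuous graphs over $\mathbb R^{d-1}$.

**Proof.** Fix $\tau\ge0$ and $\xi\in\mathbb R^{d-1}$. Put $y^\lambda(t,x):=y(t-\tau,x'+\xi,x_d+\lambda)$ and
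$$\lambda^*:=\inf\{\lambda:\ y^{\lambda'}\ge y\text{ for all }\lambda'\ge\lambda\}.$$
In Steps 1 and 2 we suppose that $\lambda^*>0$.

**Step 1: A contact point in the band.** Let $F(r):=\max(|r|-\frac12,\frac14)$. Along a suitable sequence $\lambda\nearrow\lambda^*$, the numbers $\eta:=\sup\,(y-y^\lambda)/F(y^\lambda)$ are positive and tend to $0$. For each of them we pass to a limit of translates for which $W:=y^\lambda+\eta F(y^\lambda)-y\ge0$ vanishes at a point $(0,0,s)$.

At that point $y>-1$ and $y^\lambda<1$, so nearby $y$ is a subsolution and $y^\lambda$ is a supersolution of $\partial_t-\Delta-1$. If $|y^\lambda|>\frac34$ there, then $(\partial_t-\Delta-1)W\ge\eta/2$ nearby, which contradicts the strong maximum principle. Letting $\lambda\nearrow\lambda^*$, we obtain a limit $\bar y$ with $\bar y^{\lambda'}\ge\bar y$ for all $\lambda'\ge\lambda^*$ and
$$Z:=\{|\bar y|<1,\ \bar y^{\lambda^*}=\bar y\}\neq\emptyset,$$
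where $Z$ contains a point of time $0$.

**Step 2: The contact set is a complete layer.** The set $Z$ is closed in the band. By the strong maximum principle it contains a backward cylinder at each of its points. On $Z$ we have $\partial_d\bar y=\partial_d\bar y^{\lambda^*}\ge0$. So a vertical segment of the band that meets $Z$ lies in $Z$, and along it $\bar y$ rises from $-1$ to $1$. The strong maximum principle then gives $\partial_d\bar y>0$ on $Z$.

Below such a segment $\bar y=-1$, because $\bar y\le\bar y^{\lambda'}$ for all $\lambda'\ge\lambda^*$. Hence each vertical line contains at most one of them. The set of $(t,x')$ whose line contains one is closed, since each segment contains a zero of $\bar y$. It also contains a backward cylinder at each of its points. So it is all of $\{t\le0\}$.

**Step 3: Conclusion.** If $\lambda^*>0$ for $(\tau,\xi)=0$, then $\bar y$ is multilayered by Step 2. Otherwise $y$ is nondecreasing in $x_d$. In that case $\lambda^*>0$ for some $(\tau,\xi)$ would give $\bar y^{\lambda^*}\equiv\bar y$ by Step 2, and iterating this identity contradicts (3.3). Thus $y(t-\tau,x'+\xi,x_d)\ge y(t,x)$. The same argument for $-y(t,x',-x_d)$ gives equality. So $y$ is a monotone function of $x_d$ alone, hence a translate of $\theta$. $\square$

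## 4 The linearized problem

### 4.1 Comparison principles

Fix a small $\varepsilon$ and a smooth $h$. As $\sigma\searrow0$, $y_\sigma$ and $\nabla y_\sigma$ converge uniformly. The functions $b_\sigma(y_\sigma)$ are bounded and converge weakly to $(y+\varepsilon u)1_{\{|y|=1\}}$. The function $z_\sigma$ and the components of $Dy_\sigma$ solve
$$LS_\sigma+\varepsilon^{-2}b_\sigma'(y_\sigma)S_\sigma=k/\varepsilon, \tag{4.1}$$
with $k=h$ and with the components of $Du$, respectively.

By the maximum principle and Kato's inequality, $S_\sigma$ is bounded in $L^\infty$ and $b_\sigma'(y_\sigma)S_\sigma$ is bounded in $L^1$. So $S_\sigma$ is compact in $L^1$. Since $|b_\sigma(r)|\le(|r|-1)^+b'_\sigma(r)$, we have $b_\sigma(y_\sigma)S_\sigma\to0$ in $L^1$. Every limit of $S_\sigma$ therefore vanishes a.e. outside the band.

Let $z=z_\varepsilon$ be any limit of $z_\sigma$. A *sensitivity* is a combination $S=\alpha z+\bar X\cdot Dy$ with constant coefficients. Its *source* is $k=\alpha h+\bar X\cdot Du$, so that $LS=k/\varepsilon$ in the band. In domains that reach $t=0$ we use only sensitivities without $\partial_ty$.

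**Lemma 4.** Let $U$ be open, and let $Z=S+c(t)|\nabla y|+\varphi$. Here $S$ is a sensitivity, $c\ge0$ is smooth, and $\varphi=\Phi(t,x,y)$ with $\Phi$ smooth and $\Phi(t,x,\pm1)\le0$. For $t\le t'$, assume that $Z\le0$ near $\partial U$ and at $t=0$, and that
$$R:=(k+c|\nabla u|)/\varepsilon+c'|\nabla y|+L\varphi\le0$$
at the points of the band in $U$ where $Z>0$. Then $Z\le0$ in $U\cap\{t\le t'\}$.

**Proof.** Put $Z_\sigma:=S_\sigma+c|\nabla y_\sigma|+\varphi$. By (4.1) and Kato's inequality,
$$LZ_\sigma\le R+o(1)-\varepsilon^{-2}b_\sigma'(y_\sigma)(Z_\sigma-\varphi).$$
Given $\eta>0$, for small $\sigma$ we have $\varphi<\eta$ wherever $b_\sigma'(y_\sigma)\ne0$. Hence
$$(\partial_t-\Delta)(Z_\sigma-\eta)^+\le(\varepsilon^{-2}Z_\sigma+R+o(1))1_{\{Z_\sigma>\eta\}} .$$
Let $\sigma\searrow0$ and then $\eta\searrow0$. Since $\{Z>0\}$ lies in the band up to a null set, we get $LZ^+\le0$. Integration over $U$ and Gronwall's lemma give $Z^+=0$. $\square$

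We apply this with the identity
$$\varepsilon^2L(1-y^2)=2\varepsilon^2|\nabla y|^2-1-y^2-2\varepsilon yu\quad\text{in the band}. \tag{4.2}$$

**Lemma 5.** There is $\gamma=\gamma(d)>0$ with the following property. Let $a>0$, and assume that in $Q_\varepsilon(Y_0)$
$$\varepsilon|u|\le\gamma,\quad \varepsilon^2|\nabla y|^2\le1-y^2+\gamma,\quad \varepsilon|k|\le\gamma a,\quad S\ge a(1-y^2-\gamma).$$
If the cylinder reaches $t=0$, assume also that $S\ge\frac a2(1-y^2)$ there. If $Y_0$ is in the band, then $S\ge\frac a2(1-y^2)$ at $Y_0$.

**Proof.** Let $P:=(|x-x_0|^2+t_0-t)/\varepsilon^2$ and $Z:=-S+\frac a2(1-y^2)-2\gamma aP$. Where $Z>0$ we have $1-y^2<2\gamma$ and $P<\frac12$. At such points (4.2) gives
$$\varepsilon^2R\le\gamma a+\tfrac a2(8\gamma-1)+2\gamma a(2d+2),$$
which is negative for small $\gamma$. Lemma 4 applies. $\square$

Let $\mathcal O\subset\Omega_T\setminus\Sigma$ be relatively open. We say that the layer is *flat in $\mathcal O$ up to time $t_\varepsilon$* if, as $\varepsilon\searrow0$,
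$$\varepsilon\nabla y-\sqrt{1-y^2}\,N\to0\quad\text{locally uniformly in }\mathcal O\cap\{t\le t_\varepsilon\}. \tag{4.3}$$
In that case apply Lemma 5 to $\varepsilon\partial_ey$, for unit vectors $e$ with $e\cdot N\ge\eta>0$. Locally uniformly in the band we obtain
$$\varepsilon\partial_ey\ge\tfrac\eta2(1-y^2),\qquad\text{and hence}\qquad \nabla y/|\nabla y|\to N. \tag{4.4}$$
Applying it to $\varepsilon(\partial_ey\pm S/(C\delta))$ with $e\cdot N\ge\frac12$ gives
$$\varepsilon|S|+\varepsilon^2|k|\le\delta\ \text{ in }Q_\varepsilon(Y_0)\quad\Longrightarrow\quad|S|\le C\delta\,\partial_ey\ \text{ at }Y_0. \tag{4.5}$$
If the cylinder reaches $t=0$, this also requires $|S|\le\delta\,\partial_ey$ there.

The next lemma carries inequalities across the singular set. It needs no information about the layer inside $U$.

**Lemma 6.** There is $C_1=C_1(C_0,u,T)$ with the following property. Let $U\Subset(0,T)\times\Omega$ be open and contained in a time interval of length $\ell$, with $\partial U\cap\Sigma=\emptyset$. Let the layer be flat near $\partial U$ up to $t_\varepsilon$, and let $\varepsilon$ be small. If $|k|\le k_0$ and
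$$S\le-C_1k_0\ell\,|\nabla y|\quad\text{near }\partial U\cap\{t\le t_\varepsilon\},$$
then $S\le0$ in $U\cap\{t\le t_\varepsilon\}$.

**Proof.** Let $t_1$ be the end of the time interval and $g:=1+\|\nabla u\|_\infty$. Put
$$a(t):=2k_0e^{4C_0g(t_1-t)},\qquad c(t):=(a(t)/2-k_0)/g,$$
so that $a'\le0$, $c'=-2C_0a$ and $0\le c\le Ck_0\ell$. For $Z:=S+c|\nabla y|+\varepsilon a(1-y^2)$, (3.1) and (4.2) give
$$R\le\frac a{2\varepsilon}-2C_0a|\nabla y|+2\varepsilon a|\nabla y|^2-\frac a\varepsilon+2a|u|\le0 .$$
Near $\partial U$ we have $\varepsilon(1-y^2)\le C\varepsilon^2|\nabla y|$ by (4.4), so $Z\le0$ there. Lemma 4 applies. $\square$

### 4.2 The limit at regular points

Functions on the band are said to converge to a function $f$ on $\mathcal M_{\rm reg}$ if their values at $Y_\varepsilon$ tend to $f(Y)$ whenever $Y_\varepsilon\to Y$.

**Lemma 7.** Let the layer be flat near a regular point. Let $S_\varepsilon$ be sensitivities whose sources converge uniformly to $k$, and suppose that $S_\varepsilon/|\nabla y|$ converges to a continuous function $f$. Then $\mathcal Jf=\kappa k$ in the viscosity sense.

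**Proof.** We use the derivatives of $y$ along translations and rotations as coordinates. This avoids any estimate for the curvature of the level sets of $y$.

**Step 1: Coordinates.** Place the point at $(t_0,0)$, with $N=e_d$ there, and write $\Gamma(t)$ as the graph of $g(t,x')$. In the band put $G:=\partial_dy>0$ and
$$\mathcal Pw:=\partial_tw-\Delta w-2\nabla\log G\cdot\nabla w .$$
Then $\varepsilon G\,\mathcal P(S/G)=\varepsilon LS-(S/G)\partial_du$ for every smooth $S$. For $i<d$ let
$$a_i:=-\partial_iy/G,\qquad \xi_i:=x_i+x_da_i=(x_i\partial_dy-x_d\partial_iy)/G .$$
Translations and rotations commute with $L$. Hence
$$\varepsilon G\,\mathcal Pa=O(1),\qquad \mathcal P\xi=x_d\,\mathcal Pa,\qquad \nabla\xi_i=e_i+a_ie_d+x_d\nabla a_i. \tag{4.6}$$
By (4.4), $a\to\nabla g$ and $\xi\to x'+g\nabla g$. We use the latter limit as a coordinate on $\Gamma(t)$ and write $\nabla g=a^0(t,\xi)$. The limit of $S_\varepsilon/G$ is $w^0:=f/N_d$.

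Let $w^0-\varphi(t,\xi)$ have a strict local maximum $0$ at the point, with $\varphi$ smooth. Let $k_0$ be the value of $k-w^0\partial_du$ there, and fix $m>\kappa k_0$.

**Step 2: A corrector.** Let $\mathcal LF:=-(1-r^2)F''+rF'-F$. The Chebyshev polynomials satisfy $\mathcal LT_j=(j^2-1)T_j$, and $\int_{-1}^1T_j=-2/(j^2-1)$ for even $j$. So every even polynomial is of the form $\mathcal LF$, with $F$ even and $F(\pm1)=-\frac12\int_{-1}^1\mathcal LF$. The function $k_0-m\sqrt{1-r^2}$ has a negative integral. We can therefore choose $F$ such that
$$\mathcal LF>k_0-m\sqrt{1-r^2}\ \text{ on }[-1,1],\qquad F(\pm1)>0. \tag{4.7}$$
By (4.3), $\varepsilon^2L(F(y))=\mathcal LF(y)+o(1)$ uniformly.

**Step 3: The maximum principle.** Consider
$$W:=\frac{S_\varepsilon-\varepsilon F(y)}G-\varphi(t,\xi)+|a-a^0(t,\xi)|^2 .$$
It tends to $-\infty$ at the free boundary, where $G\to0$. By (4.4), $-\varepsilon F(y)/G\le C\varepsilon^2$, and this term is $O(\varepsilon^2)$ on $\{y=0\}$. So $W$ has local maxima inside the band that converge to $(t_0,0)$, with values tending to $0$.

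At these maxima $\mathcal PW\ge0$, while $x_d$, $a$ and $a-a^0$ are $o(1)$. Put $\Theta:=|\nabla(a-a^0(t,\xi))|$. By (4.6), $|\nabla a|\le2\Theta+C$, and so $\nabla\xi_i\cdot\nabla\xi_j=\delta_{ij}+o(1)(1+\Theta^2)$. The chain rule gives
$$0\le\frac{k_0-\mathcal LF(y)+o(1)}{\varepsilon G}-\partial_t\varphi+\Delta_\xi\varphi+o(1)(1+\Theta^2)-2\Theta^2 .$$
Since $\varepsilon G=\sqrt{1-y^2}+o(1)$ at these points, (4.7) shows that the fraction is at most $m$. Letting $\varepsilon\searrow0$ and $m\searrow\kappa k_0$, we get $\partial_t\varphi-\Delta_\xi\varphi\le\kappa k_0$.

At the point we have $N_d=1$, $\nabla_\Gamma N_d=0$ and $(\partial_t^\perp-\Delta_\Gamma)\xi=0$. By (2.3),
$$\mathcal J(\varphi N_d)=\partial_t\varphi-\Delta_\xi\varphi+\kappa\varphi\,\partial_du\le\kappa k .$$
The opposite inequality follows by considering $-S_\varepsilon$. $\square$

The proof uses only flatness, the convergence of the band to a smooth flow, and the $C^1$ convergence of the controls. It therefore also applies to parabolic rescalings.

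**Lemma 8.** Let the layer be flat in $\mathcal O$ up to $t_\varepsilon$, and let $e\cdot N\ge\frac12$ on $\mathcal O'\Subset\mathcal O$. Put $w:=S/\partial_ey$, where $S$ is a multiple of $z$ or of $\partial_ty$. Suppose that $|w|+|k|\le M$ on the band in a cylinder $Q_\rho\subset\mathcal O'\cap\{t\le t_\varepsilon\}$. Then, for small $\varepsilon$ and with $C$ independent of $\varepsilon$, $S$ and the cylinder,
$$|w(Y)-w(Y')|\le CM\Big(\frac{|Y-Y'|+\varepsilon}\rho\Big)^{1/2}\quad\text{on the band in }Q_{\rho/2}.$$

**Proof.** Let $M=1$, and let $\rho_Y$ be the distance to the parabolic boundary of the untruncated cylinder. Suppose that, along a sequence $\varepsilon\searrow0$,
$$\sup_{Y,Y'}\ \min(\rho_Y,\rho_{Y'})^{1/2}\,\frac{|w(Y)-w(Y')|}{(|Y-Y'|+\varepsilon)^{1/2}}\to\infty .$$
Choose a pair that attains half of the supremum, with $Y$ the later point. Put $r:=|Y-Y'|+\varepsilon$ and $\alpha:=|w(Y)-w(Y')|\le2$. Then $\min(\rho_Y,\rho_{Y'})/r\to\infty$ and $r^2/\alpha\to0$.

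Rescale parabolically by $r$ about $Y$, and let $\tilde w:=(w-w(Y))/\alpha$. On bounded sets,
$$|\tilde w(Y_1)-\tilde w(Y_2)|\le4(|Y_1-Y_2|+\varepsilon/r)^{1/2}.$$
The rescaled control tends to $0$ in $C^1$, and the rescaled source is $O(r^2/\alpha)$. There are two cases.

If $\varepsilon/r\to0$, then $\tilde w$ converges locally uniformly on a static hyperplane. By Lemma 7 the limit is an ancient caloric function. It grows sublinearly, so it is constant.

Otherwise we rescale by $\varepsilon$ instead. The state converges to a planar profile $\theta(s)$. The sensitivities $\tilde w\,\partial_ey$ converge locally uniformly to a solution of $\partial_tS-\Delta S-S=0$ in the slab $|s|<\pi/2$, with zero boundary values and sublinear growth. Expanding in the Dirichlet eigenfunctions of the interval shows that the limit is a constant multiple of $\cos s$. By (4.5), $\tilde w$ converges to a constant locally uniformly, up to the free boundary.

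If the initial time stays at a bounded rescaled distance, then $\tilde w$ is constant on the initial slice. Uniqueness for the Cauchy problem gives the same conclusion in both cases. This contradicts $|\tilde w(Y)-\tilde w(Y')|=1$. $\square$

**Lemma 9.** Where the layer is flat and $t>0$, we have $\partial_ty/|\nabla y|\to V$ locally uniformly in the band.

**Proof.** Let $v:=\partial_ty/\partial_ey$ in a small cylinder. By (3.1) and (4.5), $|v|\le C/\varepsilon$. Suppose that $M:=\sup\rho_Y^2|v(Y)|\to\infty$. Choose $Y$ that attains $M/2$, and write $\rho=\rho_Y$. Then $\varepsilon/\rho\to0$.

By Lemma 8, $v$ has a fixed sign on the band in some $Q_{c\rho}(Y)$, and $|v|\ge M/(4\rho^2)$ there. The level sets of $y$ move in the direction $e$ with velocity $-v$. So the level set through $Y$ is displaced by at least $c'\min(M,\rho)$ within this cylinder. Lemma 2 allows only a displacement $C(\rho^2+\varepsilon)$, which is a contradiction if the original cylinder is small.

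Thus $v$ is locally bounded, and by Lemma 8 a subsequence converges locally uniformly. Integrating the velocity of a level set in time identifies the limit as $V/(e\cdot N)$. $\square$

### 4.3 Passing the singular set

Fix disjoint open neighbourhoods $U_j\Subset(0,T)\times\Omega$ of the sets $\Sigma_j$, contained in time intervals of length $\ell_j$, such that
$$X_j\cdot\mathbf n\ge2C_1\ell_j\|X_j\cdot Du\|_\infty+c\quad\text{on }\mathcal M_{\rm reg}\cap\overline U_j. \tag{4.8}$$
This is possible because $|V|\to\infty$ at pinching points, and because $\ell_j$ may be taken small at collisions. Fix also smaller neighbourhoods $U_j'\Subset U_j$.

**Theorem 1.** Assume (H), and let the flow of $u$ be transversal. Then the layer is flat in $\Omega_T\setminus\Sigma$ up to time $T$. For small $\varepsilon$ we have $X_j\cdot Dy\ge0$ in $U_j$.

**Proof.** Let $t_\varepsilon\le T$ be the largest time up to which
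$$\varepsilon N\cdot\nabla y\ge\tfrac12\quad\text{on }\{y=0\}\setminus\textstyle\bigcup_jU_j'. \tag{4.9}$$
We consider blow-ups at scale $\varepsilon$ at times up to $t_\varepsilon$, centred at points that converge to a regular point at which $N=e_d$. Flatness follows once all of them are planar profiles. Blow-ups at times $O(\varepsilon^2)$ have planar initial data, so they are planar. The others solve (3.3). A limit of translates of a blow-up is again a blow-up, by a diagonal argument. By Lemma 3 it suffices to exclude multilayered blow-ups.

**Step 1: Points outside the sets $\overline{U_j'}$.** Between two increasing layers, $y$ would have a zero with $\partial_dy\le0$. This contradicts (4.9).

**Step 2: Monotonicity.** By Step 1 and Lemma 9, $X_j\cdot Dy/|\nabla y|\to X_j\cdot\mathbf n$ near $\partial U_j$ for $t\le t_\varepsilon$. By (4.8), Lemma 6 applies to $S=-X_j\cdot Dy$. Hence $X_j\cdot Dy\ge0$ in $U_j\cap\{t\le t_\varepsilon\}$.

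**Step 3: Regular points in $U_j$.** By symmetry we may assume $X_j=(1,b)$. Suppose that the blow-up $\bar y$ at points $(s_\varepsilon,x_\varepsilon)$ is multilayered. The functions
$$\tilde y(t,x):=y(s_\varepsilon+\varepsilon^2t,\ x_\varepsilon+\varepsilon x+\varepsilon^2tb)$$
are nondecreasing in $t$ by Step 2. They solve the inequality in (3.3), with an additional drift and forcing of size $O(\varepsilon)$. By Lemma 2 and $X_j\cdot\mathbf n>0$, they equal $-1$ on any given bounded set at some time $-C/\varepsilon$.

We construct a stationary barrier. Let $r:=M+6$, with $M$ as in (3.3), let $R\gg r$, and let $\rho$ be the distance to the sphere $\{|x'|=R,\ x_d=0\}$. Then $\Delta\rho\ge\alpha:=1/(2r)$ for $0<\rho\le r$. For small $\eta>0$ put
$$\beta:=\min\{1,\ B_{\alpha,2\eta}(r-\rho)+\eta\}.$$
By (3.2), $\Delta\beta+\beta\le-\eta$ where $\beta<1$. So $\beta$ is a supersolution for the problem solved by $\tilde y$ when $\varepsilon$ is small. Moreover $\beta=1$ for $\rho\le M+1$, $\beta\ge-1+\eta$ everywhere, and $\beta=-1+\eta$ on the axis $x'=0$.

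Let $\mathcal D$ be the part of $\{|x'|<R,\ x_d>-M-1\}$ below the graph on which the upper layer of $\bar y(0)$ takes the value $-1+\eta/2$. For small $\varepsilon$ we have $\tilde y(0)\le\beta$ on $\partial\mathcal D$. By monotonicity the same holds at all times in $[-C/\varepsilon,0]$. Comparison gives $\tilde y(0)\le\beta$ in $\mathcal D$. But $\bar y=1$ at the top of the lower layer, which meets the axis inside $\mathcal D$. This is a contradiction.

**Step 4: Conclusion.** The layer is now flat in $\Omega_T\setminus\Sigma$ up to $t_\varepsilon$. So the left side of (4.9) tends to $1$ uniformly, and continuity forces $t_\varepsilon=T$ for small $\varepsilon$. $\square$

**Theorem 2.** Assume (H), and let the flow of $u$ be transversal. For every smooth $h$ there is exactly one Jacobi field $f_h$ with source $h$. As $\varepsilon\searrow0$,
$$z_\varepsilon/|\nabla y|\to f_h\ \text{ locally uniformly on }\mathcal M_{\rm reg},\qquad z_\varepsilon\rightharpoonup2f_h\,\mu,\qquad yz_\varepsilon\rightharpoonup0,$$
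where the last two limits are weak-star limits of measures. The corresponding limits hold on the slice $t=T$.

**Proof.** **Step 1: Compactness.** Let $M_\varepsilon$ be $1$ plus the supremum of $|z_\varepsilon|/|\nabla y|$ over the band outside the sets $U_j'$. It is finite by (4.5). By (4.8) and Lemma 9, Lemma 6 applies to $\pm z_\varepsilon-CM_\varepsilon X_j\cdot Dy$ for a large constant $C$. Hence
$$|z_\varepsilon|\le CM_\varepsilon\,X_j\cdot Dy\quad\text{in }U_j. \tag{4.10}$$
By Lemmas 7, 8 and 9, a subsequence of $z_\varepsilon/(M_\varepsilon|\nabla y|)$ converges locally uniformly to a function $f$ with
$$\mathcal Jf=\kappa h\lim M_\varepsilon^{-1},\qquad f(0)=0,\qquad|f|\le C(1+|V|).$$

**Step 2: Collisions.** Define $X_f$ by the values of $f$ on the two sheets, and let $U:=(t_j-r^2,t_j+r^2)\times B_r(x_j)$. If $t'>t_j$ is close enough to $t_j$, continuity gives
$$|f-X_f\cdot\mathbf n|\le\eta(r)\quad\text{on }\mathcal M\cap\partial U\cap\{t\le t'\},$$
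where $\eta(r)\to0$ as $r\to0$. Apply Lemma 6 in $U$, up to time $t'$, to
$$\pm\big(z_\varepsilon/M_\varepsilon-X_f\cdot Dy\big)-C(\eta(r)+r)\,X_j\cdot Dy .$$
Its hypothesis holds for small $r$, because $\ell=2r^2$ and the source is bounded independently of $r$. In the limit we obtain $|f-X_f\cdot\mathbf n|\le C(\eta(r)+r)X_j\cdot\mathbf n$ in $U\cap\{t\le t'\}$. This is (2.4).

**Step 3: Identification.** If $M_\varepsilon\to\infty$, then $f$ is a Jacobi field with zero source. It vanishes by Lemma 1, which contradicts the definition of $M_\varepsilon$. So $M_\varepsilon$ is bounded, every limit of $z_\varepsilon/|\nabla y|$ is a Jacobi field with source $h$, and Lemma 1 gives uniqueness.

Away from $\Sigma$ the weak limits follow from $\int\partial_ey\,dx_e=2$ and $\int y\,\partial_ey\,dx_e=0$, where the integrals are taken across the band. Near $\Sigma$ we use (4.10). The measures $X_j\cdot Dy$ converge to (2.2), which has no mass on $\Sigma$, so nothing concentrates there. $\square$

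Since $z_\sigma\ge0$ for $h\ge0$, the linear map $h\mapsto f_h$ preserves positivity.

## 5 Optimality conditions for the limit problem

Define
$$\Lambda(f):=-2\nu_d\int_{\mathcal M}y_df\,d\mu-2\nu_T\int_{\Gamma(T)}y_Tf\,d\mathcal H^{d-1}.$$
The level set flows of nearby controls may fatten. By a *sharp state* we mean any measurable function with values in $[-1,1]$ that equals $1$ on the inner flow and $-1$ outside the outer flow.

**Theorem 3.** Assume (H), and let the flow of $u$ be transversal. Let $h$ be smooth, and let $h_\delta\to h$ uniformly as $\delta\searrow0$, with each $h_\delta$ Lipschitz. For any sharp states $\chi_\delta$ of the controls $u+\delta h_\delta$,
$$\frac{\chi_\delta-\chi}\delta\rightharpoonup2f_h\,\mu,\qquad J(\chi_\delta)=J(\chi)+\delta\Lambda(f_h)+o(\delta).$$

**Proof.** By Lemma 2 and comparison, the inner and outer flows lie between $E^{-C\delta}$ and $E^{C\delta}$. For $Y\in\mathcal M_{\rm reg}$, let $f^+(Y)$ be the upper limit of $-\varrho(Y_\delta)/\delta$ over points $Y_\delta\to Y$ of the outer flows. Then $|f^+|\le C(1+|V|)$.

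On the normal graph of height $\delta\varphi+O(\delta)\,\mathrm{const}$ that touches the outer flow from outside, the subsolution property gives $\delta(\mathcal J\varphi-\kappa h)\le o(\delta)$, where $\varphi$ is normalized to agree with $f^+$ at the limit point. Hence $\mathcal Jf^+\le\kappa h$ in the viscosity sense. Near $t=0$, the graphs of height $\delta(\eta+Ct)$ are barriers, so $f^+(0)\le0$.

Write $f=f_h$, and suppose that $f^+\le f$ before a collision time $t_j$. By the subsolution property this extends to the regular points of time $t_j$. Take $U$, $t'$ and $\eta(r)$ as in Step 2 of the previous proof, now with $f^+\le X_f\cdot\mathbf n+\eta(r)$ on $\partial U\cap\{t\le t'\}$. Consider the set of points $Y\in U$ with
$$Y+\delta\big[X_f+\big(C(\eta(r)+r)+K(t-t_j+r^2)\big)X_j\big]\in E .$$
By the computation in Lemma 2, it is a supersolution for the control $u+\delta h_\delta$ if $K$ is large, independently of $r$. For small $\delta$ it contains the outer flow on the parabolic boundary, and therefore also inside. Hence $f^+-f\le o(1+|V|)$ at the collision.

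Lemma 1 and induction over the collision times give $f^+\le f$. The symmetric argument applies to the inner flows. So both flows have the displacement $\delta f+o(\delta)$, locally uniformly on $\mathcal M_{\rm reg}$.

Near $\Sigma_j$, each line of direction $X_j$ meets $E^{C\delta}\setminus E^{-C\delta}$ in a set of length $O(\delta)$. The projection of $\Sigma_j$ along $X_j$ is a null set, so no mass concentrates there. This proves the first limit. It also shows that $\{|\chi_\delta|<1\}$ has measure $o(\delta)$, in $\Omega_T$ and at time $T$. The expansion of $J$ follows. $\square$

We come to the main result. At a collision, let $\eta_r$ be a smooth cutoff function with values in $[0,1]$, supported in $B_r(x_j)$ and equal to $1$ on $B_{r/2}(x_j)$. We abbreviate
$$\langle\phi\rangle_j:=\lim_{r\searrow0}\ \lim_{t\searrow t_j}\int_{\Gamma(t)}\eta_r\,\phi\,d\mathcal H^{d-1}.$$

**Theorem 4.** Assume (H), and let the flow of $u$ be transversal. There is a unique $q\in L^1(\mu)$ with
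$$\Lambda(f_h)=\kappa\int_{\mathcal M}qh\,d\mu\quad\text{for all smooth }h. \tag{5.1}$$
It has the following properties.

1. For every choice of adjoint states, $p_\varepsilon\rightharpoonup\kappa q\,\mu$ weakly-star as measures on $\Omega_T$.
2. On $\mathcal M_{\rm reg}$, $q$ is a weak solution of
$$-\partial_t^\perp q-\Delta_\Gamma q-(|A|^2+HV)q+\kappa(N\cdot\nabla u)q=-2\nu_dy_d,\qquad q(T)=-2\nu_Ty_T. \tag{5.2}$$
3. At a collision, the measure $q(t)\mathcal H^{d-1}$ on the sheet $\Gamma^i$ converges to $q(t_j)\mathcal H^{d-1}+m_i\delta_{x_j}$ as $t\nearrow t_j$. The masses are determined by
$$m_1V_1+m_2V_2=\langle qV\rangle_j,\qquad m_1-m_2=\langle qN\cdot N_1\rangle_j. \tag{5.3}$$

**Proof.** **Step 1: Convergence.** Fix a small $\varepsilon$. By (4.5), $z_\varepsilon$ is continuous near $t=T$ and vanishes off the band. In the band, $z_\sigma(T)\to z_\varepsilon(T)$ by interior estimates. Off the band, $z_\sigma(T)\to0$ by the local maximum principle for $|z_\sigma|$, which is a subsolution of the heat equation with a bounded right-hand side.

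We may therefore let $\sigma\searrow0$ in (1.3), and Theorem 2 gives $\int p_\varepsilon h\to\Lambda(f_h)$. The modulus of $z_\sigma$ is at most $\|h\|_\infty$ times the linearized state with source $1$, so $p_\varepsilon$ is bounded in $L^1$. Thus $p_\varepsilon$ converges to a measure $P$, supported on $\mathcal M$, with $\int h\,dP=\Lambda(f_h)$.

The functional $\Lambda$ is linear in the targets. For the remaining assertions we may therefore assume $y_d,y_T\le0$, and then $P\ge0$.

**Step 2: No mass on $\Sigma$.** Let smooth functions $h_k$ decrease to the indicator function of $\Sigma\cup\{t=0\}\cup\{t=T\}$. The fields $f_k:=f_{h_k}$ decrease to a solution $f_\infty\ge0$ of $\mathcal Jf_\infty=0$.

Suppose that $f_\infty=0$ before a collision. The uniform Hölder continuity on the two sheets gives $X_{f_k}\to0$. Since $f_\infty\le f_k$, (2.4) then gives $f_\infty=o(1+|V|)$ at the collision. By Lemma 1 and induction, $f_\infty=0$. Dominated convergence yields $\int h_k\,dP\to0$.

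**Step 3: The equation.** Every $\varphi\in C_c^\infty(\mathcal M_{\rm reg}\cap\{t>0\})$ is the Jacobi field with source $\mathcal J\varphi/\kappa$. Hence $\int\mathcal J\varphi\,dP=\kappa\Lambda(\varphi)$, which is the weak form of (5.2). By parabolic regularity and Step 2, $P=\kappa q\mu$ with $q\in L^1(\mu)$.

**Step 4: The jump conditions.** On each sheet, $q$ is a nonnegative integrable solution of an equation whose coefficients are smooth up to $t_j$. So it has a measure as its trace at $t_j$. Away from $x_j$ this trace has the density $q(t_j)$, which defines $m_i$.

Let $\bar X$ be $(1,0)$ or $(0,N_1)$, and let $\zeta(t)$ be a cutoff function that equals $1$ near $t_j$. By (2.3), $\varphi:=\zeta\eta_r\,\bar X\cdot\mathbf n$ is a Jacobi field with a smooth source. Insert it in (5.1) and let $\zeta$ approach the indicator function of a short interval around $t_j$. This shows that
$$t\mapsto\int_{\Gamma(t)}q\,\eta_r\,\bar X\cdot\mathbf n$$
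has the same limit from both sides of $t_j$. Letting $r\searrow0$ gives (5.3). $\square$

**Corollary 1.** Let $\mathcal U$ be a Hilbert space of smooth functions that is compactly embedded in $C^1(\Omega_T)$. Consider the cost $J+\frac{\nu_u}2\|u\|_{\mathcal U}^2$ with $\nu_u>0$ and the data of (H). Let $u$ be a local minimizer for (1.1), for some selection of sharp states, or a weak limit of global minimizers $u_\varepsilon$ for (1.2). If the flow of $u$ is transversal, then
$$\nu_u(u,h)_{\mathcal U}+\kappa\int_{\mathcal M}qh\,d\mu=0\quad\text{for all }h\in\mathcal U, \tag{5.4}$$
where $q$ satisfies (5.2) and (5.3).

**Proof.** The first case follows from Theorems 3 and 4. In the second case $u_\varepsilon\to u$ uniformly, so $J(y(u_\varepsilon))\to J(\chi)$ by Lemma 2. By [13, 20], the states of $u+\delta h$ converge to $1$ on the inner flow and to $-1$ outside the outer flow. By Theorem 3, every cluster value of their cost is $J(\chi)+\delta\Lambda(f_h)+o(\delta)$. The minimality of $u_\varepsilon$ and the lower semicontinuity of the norm give
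$$0\le\delta\Lambda(f_h)+\delta\nu_u(u,h)_{\mathcal U}+o(\delta).$$
Replacing $h$ by $-h$ proves (5.4). $\square$

### 5.1 Merging curves in the plane

We finally show that the masses in (5.3) can be nonzero. Let $d=2$. We call a collision with $X_j=(1,b)$ a *merger* if the following holds for small $r$ and for $t>t_j$ close to $t_j$. The set $\Gamma(t)\cap B_r(x_j)$ consists of two arcs, each of which connects $\Gamma^1$ to $\Gamma^2$ on one side of $x_j$. The collision in Remark 1(b) is a merger.

**Proposition 1.** At a merger, $\langle V\rangle_j=2\pi$, and every Jacobi field satisfies
$$\langle f\rangle_j=2\pi\,\frac{f_1+f_2}{V_1+V_2}.$$
If the merger is the only singular point with $t\ge t_j$, and if $y_d\le0$ and $y_T<0$, then $m_1=m_2>0$.

**Proof.** Each arc, together with a short piece of $\partial B_r$, bounds a thin region outside $E$. By the Gauss-Bonnet theorem, its total curvature tends to $-\pi$ as $t\searrow t_j$ and then $r\searrow0$.

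Since $V\ge-|b|$ near the collision, $H$ is bounded above there. So the arcs, of total length $l$, satisfy $\int|H|\le C(1+l)$. As they lie in $B_r$, also $l\le r(\int|H|+4)$. Hence $l\le Cr$, and $\langle V\rangle_j=-\langle H\rangle_j=2\pi$. The formula for $\langle f\rangle_j$ follows from (2.4).

Now assume the additional hypotheses. In the plane $|A|^2+HV=\kappa uH$. At the collision $2\kappa u=V_1+V_2+H_1+H_2>0$, so $uH$ is bounded above for $t>t_j$. The maximum principle for (5.2) shows that $q$ is bounded there. Together with $l\le Cr$ and (5.3), this gives $m_1=m_2$.

For $s>t_j$, let $g$ solve $\mathcal Jg=0$ on $(s,T]$ with $g(s)=\eta_rX_j\cdot\mathbf n$. Comparison with a multiple of $e^{Kt}X\cdot\mathbf n$ gives $0\le g\le C(1+|V|)$, uniformly in $r$ and $s$. Moreover,
$$\frac d{dt}\int_{\Gamma(t)}g=\kappa\int_{\Gamma(t)}(uH-N\cdot\nabla u)\,g\ \ge\ -C\int_{\Gamma(t)}(1+V^2).$$
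The right side is integrable on $(t_j,T)$, because the length of $\Gamma(t)$ is bounded and has the derivative $\int(\kappa uV-V^2)$.

The initial mass of $g$ tends to $2\pi$. So the mass is still at least $\pi$ at some time $t''>t_j$ that is independent of $r$ and $s$. On $[t'',T]$ the coefficients are bounded, and hence $\int_{\Gamma(T)}g\ge c>0$. Finally, by (5.2),
$$\int_{\Gamma(s)}q\,\eta_rX_j\cdot\mathbf n\ \ge\ -2\nu_T\int_{\Gamma(T)}y_T\,g\ \ge\ c'>0 .$$
By (5.3), $m_1(V_1+V_2)\ge c'$. $\square$

**Remark 2.** (a) In Theorem 4 the control is fixed, and $\sigma$ tends to zero before $\varepsilon$. Corollary 1 covers limits of minimizers. We do not prove that limits of arbitrary stationary points satisfy (5.4).

(b) Transversality is a hypothesis on the limit flow. It holds in the cases of Remark 1, but we do not prove that it is generic for forced flows.

(c) Theorems 1 to 4 do not involve the control cost. Corollary 1 needs smooth controls, and so it does not cover the cost $\frac{\nu_u}{2\varepsilon}\|u\|_{L^2}^2$ of [15].
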